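\documentclass[12pt]{article}

\usepackage{amssymb}
\usepackage{amsmath}

\newcommand{\dist}{\operatorname{dist}}
\newcommand{\R}{\mathbb{R}}
\def\e{\epsilon}
\def\g{\gamma}
\def\ph{\varphi}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Definition}[Theorem]{Definition}

\numberwithin{equation}{section}
\allowdisplaybreaks

\begin{document}

\noindent{\bf \Large On the possible rates of convergence of random occupational measures of a finite stochastic control system to polyhedral targets, with applications to averaging of hybrid systems}
\bigskip
\bigskip
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

{\bf Abstract.} {\small The first part of the paper deals with a weakly communicating stochastic control system whose state, control and noise sets are finite. We ask how close a time average over $T$ steps can be steered to a polyhedron that meets the limit set of such averages. We introduce a depth $d$, computed by linear programming. For finite $d$, the least $L^p$ error has the exact order $T^{-1+2^{-d}}$ if $d\le2$ or $p>2^{d-2}$, and the threshold $2^{d-2}$ cannot be lowered. The second part deals with hybrid systems driven by such a control system, in which the slow velocity does not depend on the slow state and the terminal cost is convex and piecewise affine. The exponents $\beta\le1$ for which the error of averaging in the optimal value can be of order $\e^\beta$ are shown to form exactly the set $\{1/2,\,3/4\}\cup[7/8,1]$. For almost all values of the constant terms of the cost, the error is $O(\e\log\log(1/\e))$, and this estimate is sharp.}

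\bigskip

\section{Introduction}

The first part of this paper concerns a discrete-time stochastic control system with finite state, control and noise sets. If the system is weakly communicating, its random occupational measures can be steered towards any stationary measure. We study the best accuracy attainable in $T$ steps when the target is a point or, more generally, a polyhedron. A finite sequence of linear programs assigns to the problem a depth $d\in\{1,2,\ldots,\infty\}$. For finite $d$, the least $L^p$ error is $O(T^{-1+2^{-d}})$, and this order is exact if $d\le2$ or $p>2^{d-2}$. Below this threshold the controller may profit from gambling, and the exponent may vary continuously with the data.

The second part concerns a hybrid system whose slow velocity is set by the discrete-time system and changes every $\e$ units of time. We assume that this velocity does not depend on the slow state and that the terminal cost is convex and piecewise affine. Let $F^\e$ be the optimal value and $F^0$ that of the averaged problem. Our main result is that the numbers $\beta\in(0,1]$ for which $|F^\e-F^0|$ can be of order $\e^\beta$ are precisely the elements of
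\begin{equation}\label{eq:spectrum}
\mathcal{E}=\Big\{\frac12,\ \frac34\Big\}\cup\Big[\frac78,\ 1\Big].
\end{equation}
Thus no problem of this class has an error of order $\e^{2/3}$ or $\e^{4/5}$, while a problem with rational data can have a transcendental exponent. Linear programming decides which of the three parts of (\ref{eq:spectrum}) applies.

Averaging of hybrid systems governed by finite Markov decision processes goes back to Altman and Gaitsgory \cite{AG93}, \cite{AG97}. Building on the work of Borkar and Gaitsgory \cite{BG}, Gamertsfelder \cite{G} proved, for compact state and control spaces and under controllability conditions, that both errors above tend to zero (Corollaries 4.5 and 7.2 of \cite{G}). His results leave the true order of these errors open, and they are our starting point. For finite systems, upper estimates of order $T^{-1/2}$ come from standard concentration inequalities; see \cite{MT} on empirical state-action frequencies.

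The gap between a stochastic control problem and its averaged linear program has also been studied in resource allocation. On the scale of total reward, the gap is bounded under a non-degeneracy condition \cite{JK} and can be of order $\sqrt T$ without it \cite{BW}; see \cite{Chen} for a recent model with a controlled Markov state. A continuum of regret exponents was found in \cite{BKK} for type distributions with infinite support, where the exponent is inherited from the distribution. Here all the data are finite and contain no exponent that could be inherited.

The work closest to ours in method is that of Ajdar\'ow \cite{A} on the time for which the counters of a Markov decision process can be kept non-negative. It uses iterated linear programs and subspaces of noise that can be compensated. There the constraints hold along the whole path, the estimates hold in probability, and the polynomial exponents are integers. Our depth also resembles the singularity degree in Sturm's error bound \cite{Sturm}, and its dual description is a lexicographic submartingale in the spirit of \cite{ACN}. Our lower estimate uses a version of Hirsch's law for maxima of partial sums \cite{Hirsch}. The interval $[7/8,1]$ comes from the classical exit exponents of planar wedges (see \cite{Bu}, \cite{DW}), and schedules with $\log\log T$ stages are familiar from \cite{BW} and \cite{PRCS}. We prove the versions of these tools that we need.

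Section \ref{sec:prelim} describes the system. The results on occupational measures are stated in Section \ref{sec:rates}, and those on hybrid systems in Section \ref{sec:hybrid}. Sections \ref{sec:upper} and \ref{sec:lower} establish the general upper and lower estimates. Section \ref{sec:examples} analyses the examples, and Section \ref{sec:generic} treats generic costs.

\section{The Finite Stochastic Control System and Preliminaries}\label{sec:prelim}

Let $Y$, $U$ and $S$ be finite sets, and let
\begin{equation}\label{eq:system}
y(t+1)=f(y(t),u(t),\sigma(t)),\qquad y(0)=y_0,\qquad t=0,1,\ldots,
\end{equation}
where $f:Y\times U\times S\to Y$. The $\sigma(t)$ are independent copies of a random element $\sigma$ that takes each value in $S$ with positive probability. As in \cite{G}, a {\it control plan} $\pi$ selects $u(t)$ as a function of $\sigma(0),\ldots,\sigma(t-1)$. We write $A=Y\times U$ and $a(t)=(y(t),u(t))$, and we denote coordinate vectors by $e_y$, $e_i$.

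A vector $x\in\R^A$ is called {\it balanced} if
\[
\sum_{a=(y,u)\in A}x_a\big(E[e_{f(a,\sigma)}]-e_y\big)=0 .
\]
The balanced probability vectors form the set $W$ of {\it stationary measures}.

\begin{Definition}
System (\ref{eq:system}) is {\rm weakly communicating} if every state that has positive mass under some $\g\in W$ can be reached from every state with positive probability.
\end{Definition}

This property is assumed throughout. It follows from the weak $h$-approximation conditions of \cite{G}, because under them every $\g\in W$ is a limit of expected occupational measures from every initial state (Corollary 3.4 of \cite{G}).

Given $g:A\times S\to\R^n$, put $\bar g(a)=E[g(a,\sigma)]$ and
\[
z_T=\frac1T\sum_{t=0}^{T-1}g(a(t),\sigma(t)),\qquad V_g=\Big\{\sum_{a}\g_a\bar g(a):\ \g\in W\Big\}.
\]
Let $H$ be an $m\times n$ matrix and $b\in\R^m$. We assume that the {\it target} $D=\{z:Hz+b\le0\}$ meets $V_g$, and we study
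\[
\nu_p(T)=\min_\pi\big(E[\dist(z_T,D)^p]\big)^{1/p},\qquad 1\le p<\infty .
\]
For $g(a,\sigma)=e_a$, the vector $z_T$ is the random occupational measure. For $g=h(y,u)$ and $D=\{v\}$, the number $\nu_1(T)$ is the distance $d^E(v,V^r_h(T,y_0))$ of \cite{G}. We let $g$ depend on $\sigma$ only to shorten the examples. This dependence can be removed by storing the previous pair $(a,\sigma)$ in the state, which changes $z_T$ by $O(1/T)$.

The letters $c,C$ denote positive constants that may depend on the data and on $p$, but not on $T$ or on the plan. The symbol $\asymp$ means that the ratio of two quantities lies between such constants (for all large $T$). The Euclidean norm is $|\cdot|$ and the $L^p$ norm is $\|\cdot\|_p$.

\section{Rates of convergence of random occupational measures}\label{sec:rates}

Let $B=\{1,\ldots,m\}$ index the slack variables of the inequalities defining $D$. For $j\in A\cup B$, define $\xi_j(\sigma)\in\R^Y\times\R^m$ by
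\[
\xi_a(\sigma)=\big(e_{f(a,\sigma)}-e_y,\ Hg(a,\sigma)+b\big),\quad a=(y,u)\in A,\qquad \xi_i(\sigma)=(0,e_i),\quad i\in B,
\]
and let $\bar\xi_j=E[\xi_j(\sigma)]$. Put
\[
X_t=\sum_{l=0}^{t-1}\xi_{a(l)}(\sigma(l)),\qquad K=\{0\}\times(-\infty,0]^m .
\]
Then $X_T=(e_{y(T)}-e_{y_0},\,T(Hz_T+b))$. Hoffman's error bound \cite{Hoffman} states that $\dist(z,D)\le C|(Hz+b)^+|$ for all $z$. Hence
\begin{equation}\label{eq:hoffman}
cT\dist(z_T,D)\le\dist(X_T,K)\le CT\dist(z_T,D)+2 .
\end{equation}
A {\it circulation} on $J\subset A\cup B$ is a vector $x\ge0$ supported in $J$ such that $\sum_jx_j\bar\xi_j=0$.

\begin{Definition}[depth]
Let $J_1=A\cup B$. For $k=1,2,\ldots$, let $I_k$ be the union of the supports of all circulations on $J_k$, and let
\[
L_k={\rm span}\{\bar\xi_j:j\in I_k\},\qquad J_{k+1}=\{j\in I_k:\ \xi_j(\sigma)\in L_k\ \ \forall\,\sigma\in S\}.
\]
The {\rm depth} is $d=\sup\{k:I_k\ne\emptyset\}$.
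\end{Definition}

In words, $I_k$ lists the pairs of $J_k$ that can be mixed to meet the target on average, together with the slacks used. The space $L_k$ contains the errors that can be corrected by changing the mixture, and $J_{k+1}$ keeps the pairs whose own noise is of this kind.

Since $D$ meets $V_g$, we have $d\ge1$. Sums of circulations are circulations, so $I_k$ is the support of a single circulation and can be found by linear programming. The sets $J_k$ decrease, and they stay constant once two consecutive ones agree. Thus $d$ is found in at most $|A|+m+1$ rounds. If $d=\infty$, we denote the final set and subspace by $I_\infty$ and $L_\infty$. We call $I_\infty$ {\it connected} if the states occurring in its pairs can be reached from one another, with positive probability, using only pairs of $I_\infty$.

\begin{Theorem}\label{thm:upper}
Let the finite system (\ref{eq:system}) be weakly communicating, let $D$ meet $V_g$, and let $1\le p<\infty$.

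\textnormal{(i)} If $d<\infty$, then $\nu_p(T)=O(T^{-1+2^{-d}})$.

\textnormal{(ii)} If $d=\infty$, then $\nu_p(T)=O(T^{-1}\log\log T)$.

\textnormal{(iii)} If $d=\infty$ and $I_\infty$ is connected, then $\nu_p(T)=O(T^{-1})$.
\end{Theorem}
{\bf Proof.} See Section \ref{sec:upper}, where the plans are constructed. $\ \Box$

\begin{Theorem}\label{thm:lower}
Under the same assumptions, let $d<\infty$, and let either $d\le2$ or $p>2^{d-2}$. Then
\[
\nu_p(T)\asymp T^{-1+2^{-d}} .
\]
\end{Theorem}
{\bf Proof.} See Section \ref{sec:lower}. $\ \Box$

\medskip
In the next two examples, $Y$ is a single point and $D=\{z:z\le0,\,-z\le0\}=\{0\}$. No circulation can then use a slack index, so the depth can be computed with $g(a,\sigma)$ in place of $\xi_a(\sigma)$ and with $B$ omitted.

\medskip
{\bf Example 1.} Let $d\ge1$, let $\sigma=\pm1$ with equal probabilities, and let $e_0,\ldots,e_d$ be the coordinate vectors of $\R^{d+1}$. The controls and the values of $g$ are
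\[
\mbox{idle: }-e_0,\qquad\mbox{type $d$: }\ e_0+\sigma e_d,\qquad\mbox{type $k$: }-e_0\pm e_{k+1}+\sigma e_k\quad(1\le k<d).
\]
For $k\le d$, the set $I_k$ consists of the idle control and the types $k,\ldots,d$, and $L_k$ is spanned by $e_0,e_{k+1},\ldots,e_d$. The set $I_{d+1}$ is empty. So every finite depth occurs.

\begin{Proposition}\label{prop:threshold}
In Example 1, let $d\ge3$ and $1\le p<2^{d-2}$. Then $\nu_p(T)=O(T^{-1+2^{-d}-c})$ for some $c>0$. Thus the threshold in Theorem \ref{thm:lower} cannot be lowered.
\end{Proposition}
{\bf Proof.} See Section \ref{sec:examples}. $\ \Box$

\medskip
{\bf Example 2.} Fix $\kappa\in(1/2,1)$ and put $\alpha=\pi/(2\kappa)\in(\pi/2,\pi)$. Let $q_\pm\in\mathbb C$ be positive multiples of $e^{\pm{\rm i}\alpha}$, and let $\sigma$ be uniform on $\{\pm1,\pm{\rm i}\}$, so that $\sigma^2$ is a fair sign. There are ten controls, and $g$ takes values in $\R\times\R\times\mathbb C\times\R=\R^5$:
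\[
\begin{array}{lll}
\mbox{idle:}&(-1,\ 0,\ 0,\ 0),&\\
\mbox{type 3:}&(1,\ 0,\ 0,\ \sigma^2),&\\
\mbox{type 2:}&(-1,\ 0,\ \sigma,\ \pm1),&\\
\mbox{type 1:}&(-1,\ \sigma^2,\ q,\ 0),&q\in\{\pm1,\pm{\rm i}\},\\
\mbox{free:}&(-1,\ 0,\ -q_\pm,\ 0).&
\end{array}
\]
Here $I_1$ contains all the controls, $I_2$ consists of the idle control and types 2 and 3, $I_3$ consists of the idle control and type 3, and $I_4=\emptyset$. The depth is $3$, with or without the free controls.

\begin{Theorem}\label{thm:wedge}
In Example 2, $\nu_1(T)\asymp T^{-(3+\kappa)/4}$. If the two free controls are removed, then $\nu_1(T)\asymp T^{-7/8}$.
\end{Theorem}
{\bf Proof.} See Section \ref{sec:examples}. $\ \Box$

\medskip
For $q_\pm=-2\pm{\rm i}$, the function $g$ has integer coordinates. In this case $e^{2{\rm i}\alpha}=(3-4{\rm i})/5$ is algebraic and is not a root of unity. By the Gelfond--Schneider theorem, the exponent $(3+\kappa)/4$ is then transcendental.

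\begin{Corollary}\label{cor:spectrum}
Under the assumptions of Theorem \ref{thm:upper}, if $\nu_1(T)=T^{-\beta+o(1)}$ with $\beta\le1$, then $\beta\in\mathcal E$. Conversely, for every $\beta\in\mathcal E$ there is such a system with $D=\{0\}$ and $\nu_1(T)\asymp T^{-\beta}$.
\end{Corollary}
{\bf Proof.} By Theorem \ref{thm:lower}, depths $1$ and $2$ give $\beta=1/2$ and $\beta=3/4$. By Theorem \ref{thm:upper}, all other depths give $\beta\ge7/8$. Example 1 and Theorem \ref{thm:wedge} realise every $\beta\in\mathcal E\setminus\{1\}$. For $\beta=1$, take two states, let $y_0$ move to the other state, which is absorbing, and let $g$ be the indicator of $y_0$. $\ \Box$

\section{The Hybrid Control System and the error of averaging}\label{sec:hybrid}

Let $\e=1/T$, and let the slow state satisfy
\begin{equation}\label{eq:hybrid}
\dot z_\e(s)=g(y(t),u(t),\sigma(t)),\quad s\in[\e t,\e(t+1)),\qquad z_\e(0)=0,
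\end{equation}
so that $z_\e(1)=z_T$. For the convex piecewise affine cost $G(z)=\max_{i\le m}(Hz+b)_i$, put
\[
F^\e=\min_\pi E[G(z_\e(1))],\qquad F^0=\min_{v\in V_g}G(v).
\]
In this section $H$ and $b$ are arbitrary. The number $F^0$ is the optimal value for the averaged inclusion $\dot z\in V_g$. Allowing non-integer $1/\e$ would change $F^\e$ only by $O(\e)$.

Let ${\bf 1}=(1,\ldots,1)$, $\ell=Hg+b-F^0{\bf 1}$ and $\bar\ell(a)=E[\ell(a,\sigma)]$. We have $\min_{\g\in W}\max_i\sum_a\g_a\bar\ell_i(a)=0$. By linear programming duality, there are a probability vector $\lambda\in\R^m$ and a function $\phi$ on $Y$ such that
\begin{equation}\label{eq:dual}
\varrho(a):=\lambda\cdot\bar\ell(a)+E[\phi(f(a,\sigma))]-\phi(y)\ge0\qquad\forall\,a=(y,u).
\end{equation}
Fix such a pair, let $P_\lambda v=v-(\lambda\cdot v){\bf 1}$, and put
\[
g'(a,\sigma)=\big(P_\lambda\ell(a,\sigma),\ \varrho(a)\big),\qquad D'=(-\infty,0]^{m+1}.
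\]
An optimal $\g\in W$ satisfies $\sum\g_a\bar\ell(a)\le0$, so $\sum\g_a\varrho(a)=\lambda\cdot\sum\g_a\bar\ell(a)=0$. Hence $D'$ meets $V_{g'}$. Let $d'$ and $\nu_1'$ be the depth and the least mean error for $(g',D')$.

\begin{Lemma}\label{lem:reduction}
We have $\ c\,\nu_1'(T)-C\e\le F^\e-F^0\le C\nu_1'(T)+C\e$.
\end{Lemma}
{\bf Proof.} For any plan, let $\zeta=\sum_{t<T}\ell(a(t),\sigma(t))$. Then $T(G(z_T)-F^0)=\max_i\zeta_i$, and (\ref{eq:dual}) gives
\[
E[\max_i\zeta_i]=E\Big[\max_i(P_\lambda\zeta)_i+\sum_{t<T}\varrho(a(t))\Big]+\phi(y_0)-E[\phi(y(T))].
\]
Both terms in the large bracket are non-negative. Their sum is therefore comparable with the distance from $\sum_{t<T}g'(a(t),\sigma(t))$ to $D'$. $\ \Box$

\begin{Theorem}\label{thm:hybrid}
Let the hybrid system (\ref{eq:hybrid}) be driven by a finite weakly communicating system, and let $G$ be convex and piecewise affine. Then

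\textnormal{(i)} $F^\e-F^0\asymp\e^{1/2}$ if $d'=1$;

\textnormal{(ii)} $F^\e-F^0\asymp\e^{3/4}$ if $d'=2$;

\textnormal{(iii)} $|F^\e-F^0|=O(\e^{7/8})$ if $d'\ge3$.

\noindent For every $\beta\in\mathcal E$ there is such a problem with $F^\e-F^0\asymp\e^\beta$. Thus $\mathcal E$ is exactly the set of $\beta\le1$ for which $|F^\e-F^0|=\e^{\beta+o(1)}$ is possible.
\end{Theorem}
{\bf Proof.} Parts (i)--(iii) follow from Lemma \ref{lem:reduction} and Theorems \ref{thm:upper} and \ref{thm:lower}. For the last part, take the systems of Corollary \ref{cor:spectrum} and let $G$ be the maximum norm. Then $F^0=0$ and $F^\e\asymp\nu_1(T)$. $\ \Box$

\medskip
The next theorem describes the generic case. The system is called {\it unichain} if every stationary feedback $u=u(y)$ gives a Markov chain with a single recurrent class.

\begin{Theorem}\label{thm:generic}
Fix a finite weakly communicating system, $g$ and $H$. For all $b$ outside a finite union of hyperplanes,
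\[
|F^\e-F^0|=O\big(\e\log\log(1/\e)\big),
\]
and $|F^\e-F^0|=O(\e)$ if the system is unichain. There is a two-state example in which $F^\e-F^0\ge c\,\e\log\log(1/\e)$, for small $\e$, for every $b$ in a non-empty open set.
\end{Theorem}
{\bf Proof.} See Section \ref{sec:generic}. $\ \Box$

\medskip
The restrictions on $G$ and $g$ cannot simply be dropped from Theorem \ref{thm:hybrid}. If $\dot z^1=\sigma$ is a fair sign and $1\le q\le2$, the cost $|z^1|^q$ gives an error of order $\e^{q/2}$. So does the linear cost $z^2$ with the state-dependent velocity $\dot z^2=|z^1|^q$. Note also that, in case (iii), we do not determine the exponent of every individual problem, nor do we claim that it always exists.

\section{Proof of Theorem \ref{thm:upper}}\label{sec:upper}

Let $L_0=\R^Y\times\R^m$. Then $\xi_j(\sigma)\in L_{k-1}$ for all $k\ge1$, $j\in I_k$ and $\sigma\in S$.

\begin{Lemma}\label{lem:run}
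Let $x\in\R^A$ be non-negative, balanced and supported in $I_k$, and let $t=\sum_ax_a$. From any initial state there are a plan and a stopping time $\tau$ such that
\[
X_\tau=\sum_ax_a\bar\xi_a+\eta+\zeta,\qquad\eta\in L_{k-1},\qquad|\zeta|+|\tau-t|\le\theta,
\]
where the random variables $\theta$ and $\eta$ satisfy, uniformly in $x$,
\[
P(\theta>w)\le Ce^{-cw},\qquad P\big(|\eta|>w\sqrt{1+t}\,\big)\le Ce^{-cw^2},\qquad w\ge0 .
\]
If $I_k=I_\infty$ is connected and the initial state occurs in $I_\infty$, the plan can be chosen to use only pairs of $I_\infty$, with $\zeta\in L_\infty$.
\end{Lemma}
{\bf Proof.} At each state charged by $x$, choose a control $u$ with $x_{(y,u)}>0$. Since $x$ is balanced, these states form a closed set for the resulting chain. Take the stationary measure of one of its recurrent classes, and subtract from $x$ the largest possible multiple of it. This reduces the support. By repetition, $x=\sum_it_i\g^i$ with at most $|A|$ terms, where each $\g^i$ is supported in $I_k$ and is the stationary measure of an irreducible chain given by a feedback.

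For each $i$ in turn, travel to the $i$th class and then use its feedback for $\lfloor t_i\rfloor$ steps. To travel, use controls that reduce the graph distance to the class with positive probability. By weak communication, the travel time has an exponential tail.

Let $\eta$ be the sum of the vectors $\xi_{a(l)}(\sigma(l))-\sum_a\g^i_a\bar\xi_a$ over all $i$ and all steps $l$ made with the $i$th feedback. Each term lies in $L_{k-1}$. By the Poisson equation for a finite irreducible chain, the sum for a given $i$ is a martingale with bounded increments plus a bounded term. Azuma's inequality gives the estimate for $\eta$.

The remainder $\zeta$ comes from travel and rounding, so we may take $\theta=C(1+\mbox{total travel time})$. In the connected case, one can travel using pairs of $I_\infty$, and all their increments lie in $L_\infty$. $\ \Box$

\begin{Lemma}\label{lem:correct}
There is $\delta\in(0,1]$ with the following property. If $I_k\ne\emptyset$, $t>0$, $v\in L_k$ and $|v|\le2\delta t$, then there is a non-negative balanced $x\in\R^A$, supported in $I_k$, such that
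\[
\sum_ax_a=t,\qquad v+\sum_ax_a\bar\xi_a\in K,
\]
provided that the $\R^Y$-component of $v$ is zero.
\end{Lemma}
{\bf Proof.} No non-zero circulation is supported in $B$. So there is a circulation $x^\circ$ with support $I_k$ and $\sum_{a\in A}x^\circ_a=1$. Choose $x'$, supported in $I_k$, with $\sum_jx'_j\bar\xi_j=-v$ and $|x'|\le C|v|$. For small $\delta$, the vector $x'+(t-\sum_{a\in A}x'_a)x^\circ$ is non-negative, and its restriction to $A$ has the required properties. There are only finitely many different sets $I_k$, so one $\delta$ serves for all of them. $\ \Box$

\medskip
Let $L_k^0$ be the set of vectors in $L_k$ whose $\R^Y$-component is zero. In Lemma \ref{lem:run}, the $\R^Y$-component of $\eta+\zeta$ equals $e_{y(\tau)}-e_{y(0)}$, so that of $\eta$ has norm at most $\theta+2$. We can therefore move a vector of $L_{k-1}$ of norm at most $C(\theta+2)$ from $\eta$ to $\zeta$, and enlarge $\theta$, to arrange that
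\begin{equation}\label{eq:eta0}
\eta\in L^0_{k-1}.
\end{equation}
We do so from now on. A {\it round} with parameters $(k,v,t)$ means an application of Lemma \ref{lem:run} to the vector $x$ of Lemma \ref{lem:correct}. After a round, $v+X_\tau\in K+\eta+\zeta$.

\medskip\noindent
{\bf Proof of (i).} We prove the following claim for $k=0,\ldots,d$. For every integer $r\ge0$, every initial state and every $v\in L^0_k$ with $|v|\le\delta r$, some plan satisfies
\begin{equation}\label{eq:claim}
\|\dist(v+X_r,K)\|_p\le C(1+r)^{2^{-k}} .
\end{equation}
Part (i) then follows from (\ref{eq:hoffman}), with $k=d$ and $v=0$.

The claim is trivial for $k=0$, and also for bounded $r$. Assume it for $k-1$, let $r$ be large, and put $h=r^{2/3}$. Make a round with parameters $(k,v,r-h)$, producing $\eta_1,\zeta_1,\theta_1$. If $\theta_1\le r^{1/3}$ and $|\eta_1|\le r^{3/5}$, put
\[
h'=2(|\eta_1|+\sqrt r)/\delta<h
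\]
and make a round with parameters $(k,0,h-h')$, producing $\eta_2,\zeta_2,\theta_2$. The purpose of the second round is to leave an amount of time proportional to the error.

Let $\Omega$ be the event that the above conditions hold and that $\theta_2\le r^{1/3}$ and $|\eta_2|\le\sqrt r$. Its complement has probability at most $C\exp(-cr^{1/5})$. Once a condition has failed, use arbitrary controls. In every case the plan is cut off at time $r$, so the error is at most $Cr$.

On $\Omega$, the time $r'$ left after the two rounds lies in $[h'/2,2h']$. By (\ref{eq:eta0}), the vector $v'=\eta_1+\eta_2$ belongs to $L^0_{k-1}$, and $|v'|\le\delta h'/2\le\delta r'$. Finish with the plan that the induction hypothesis gives for $v'$ and $r'$. Since $K+K\subset K$,
\[
\|\dist(v+X_r,K)\|_p\le C+C\big\|(1+2h')^{2^{-(k-1)}}1_\Omega\big\|_p\le Cr^{2^{-k}} .
\]
This proves (\ref{eq:claim}).

\medskip\noindent
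{\bf Proof of (ii).} Take $k$ so large that $I_{k-1}=I_k=I_\infty$. Let $\Phi(w)$ be the supremum of $\min_\pi\|\dist(v+X_r,K)\|_p$ over all initial states, all $r\le w$ and all $v\in L^0_\infty$ with $|v|\le\delta r$.

For large $r$, make only the first round above. Outside an event of probability $C\exp(-cr^{1/5})$, the time left satisfies $h/2\le r'\le r^{3/4}$, and $|\eta_1|\le\delta r'$. Moreover, $\eta_1\in L^0_\infty$. Continuing optimally, we get an error of at most $\Phi(r^{3/4})+C$. Hence $\Phi(w^{4/3})\le\Phi(w)+C$ for large $w$, and $\Phi(w)=O(\log\log w)$.

\medskip\noindent
{\bf Proof of (iii).} Let $Y_\infty$ be the set of states occurring in $I_\infty$. Pairs of $I_\infty$ do not lead out of $Y_\infty$. Fix $y_*\in Y_\infty$, and end each round by travelling to $y_*$ within $I_\infty$, including this travel in $\zeta$ and $\theta$. Define $\Phi$ as above, but only for the initial state $y_*$.

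Now $\eta_1+\zeta_1\in L_\infty$. Its $\R^Y$-component is zero, because the round starts and ends at $y_*$. So the whole of $\eta_1+\zeta_1$ can be passed to the next round, and only the exceptional event adds to the error. This gives $\Phi(w^{4/3})\le\Phi(w)+1/w$ for large $w$, so $\Phi$ is bounded. The initial travel from $y_0$ to $y_*$ adds a term that is bounded in $L^p$. $\ \Box$

\section{Proof of Theorem \ref{thm:lower}}\label{sec:lower}

Let $d<\infty$. The {\it level} of $j\in A\cup B$ is the largest $k$ with $j\in J_k$. It lies in $\{1,\ldots,d+1\}$.

\begin{Lemma}\label{lem:psi}
There are linear functionals $\psi_1,\ldots,\psi_{d+1}$ such that, for every $j$ of level $k$,

\textnormal{(i)} $\psi_i(\xi_j(\sigma))=0$ for all $i<k$ and all $\sigma$;

\textnormal{(ii)} $\psi_k(\bar\xi_j)\ge0$, and $\psi_k(\xi_j(\sigma))\ne0$ for some $\sigma$;

\textnormal{(iii)} $\psi_k(\bar\xi_j)>0$ if $k=d+1$.
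\end{Lemma}
{\bf Proof.} If $j\in J_k\setminus I_k$, then $-\bar\xi_j$ is not in the cone generated by $\{\bar\xi_i:i\in J_k\}$. By Farkas' lemma, some functional is non-negative on this cone and positive at $\bar\xi_j$. It vanishes on $L_k$, since $I_k$ is the support of a circulation.

Adding these functionals, we see that the set of $\psi\in L_k^\perp$ with $\psi(\bar\xi_j)>0$ for all $j\in J_k\setminus I_k$ is non-empty. It is open in $L_k^\perp$. For each $j\in I_k\setminus J_{k+1}$, some $\xi_j(\sigma)$ is outside $L_k$, so the functionals vanishing at it form a proper subspace of $L_k^\perp$. Choose $\psi_k$ in the open set and outside these finitely many subspaces. This gives (ii), and also (iii) because $I_{d+1}=\emptyset$. If $i<k$, then $j\in J_{i+1}$ and $\xi_j(\sigma)\in L_i$, which gives (i). $\ \Box$

\begin{Lemma}\label{lem:max}
Let $w_i$ be a submartingale with $w_0=0$, whose increments are bounded by $\Lambda$ and have conditional second moments at least $c_0>0$. Then, with $C=C(\Lambda,c_0)$,
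\[
P\big(\max_{i\le n}w_i\le x\big)\le Cx/\sqrt n,\qquad x\ge1 .
\]
\end{Lemma}
{\bf Proof.} Put $v_i=x+\Lambda-w_i$. We may assume that $v_0<\sqrt n$. Let $\tau$ be the first time at which $w_i>x$, or $v_i\ge\sqrt n$, or $i=n$. Up to time $\tau$, the process $v$ is a supermartingale with values in $[0,2\sqrt n]$. Hence $P(v_\tau\ge\sqrt n)\le v_0/\sqrt n$.

Before $\tau$, the conditional mean increments of $(\sqrt n-v_i)^2$ are at least $c_0$. So $c_0E[\tau]\le n-(\sqrt n-v_0)^2\le2v_0\sqrt n$, and $P(\tau=n)\le2v_0/(c_0\sqrt n)$. The event in the lemma implies that $v_\tau\ge\sqrt n$ or $\tau=n$. $\ \Box$

\medskip
Fix $T$ and a plan. We first extend $X_t$ beyond time $T$ so that it returns to the origin. For each $i\in B$ such that the $i$th coordinate of $X_T$ is negative, append steps with index $i$ until this coordinate lies in $(-1,0]$. The resulting vector $v$ satisfies $|v|\le\dist(X_T,K)+\sqrt m$. Next, append $n_0=\lceil|v|\rceil$ steps with increment $-v/n_0$, and assign them level $0$. Finally, append zero steps, which have no level, up to a non-random time $N$. Then $X_N=0$. Noise is drawn at every step, but it has no effect after time $T$.

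The level of each step is determined by the past. Let $n_k(t)$ be the number of steps of level at most $k$ before time $t$, and let $n_k=n_k(N)$. Put
\[
s_1=1+\|n_0\|_p,\qquad s_{k+1}=s_k^2 .
\]
By (\ref{eq:hoffman}) and Theorem \ref{thm:upper}, it suffices to prove that $s_d\ge c\sqrt T$.

Let $\Lambda$ be a constant such that all increments of all $\psi_k(X_t)$ are bounded by $\Lambda-1$, and define
\[
\Psi_k(t)=s_k+\psi_k(X_t)+\Lambda n_{k-1}(t),\qquad\Psi_k^*=\max_{t\le N}\Psi_k(t).
\]
The process $\Psi_k$ increases by at least $1$ at steps of level less than $k$, and it does not move at steps of level greater than $k$. Let $w_i$ be the sum of the increments of $\psi_k(X_t)$ over the first $i$ steps of level $k$. Then
\begin{equation}\label{eq:Psi}
\Psi_k(N)=s_k+\Lambda n_{k-1},\qquad\Psi_k^*\ge s_k+\max_{i\le n_k-n_{k-1}}w_i .
\end{equation}

Call a law $Q$ of the noise sequence {\it $k$-regular} if, at every step of level at least $k$, the conditional law of the noise given the past is the original one. Under such a law, $\Psi_k$ is a submartingale by Lemma \ref{lem:psi}.

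Typically, $n_k$ is at most of order $(\Psi_k^*)^2$, but the ratio can have a heavy tail. The next lemma removes this tail without disturbing the higher levels.

\begin{Lemma}\label{lem:tilt}
Let $\mu>2$, $1\le k\le d$, and let $Q$ be $k$-regular. There is a $(k+1)$-regular law $Q'\le2Q$ such that
\[
n_k/s_{k+1}\le C(\Psi_k^*/s_k)^\mu\qquad Q'\mbox{-almost surely}.
\]
\end{Lemma}
{\bf Proof.} A {\it record} is a sequence $\omega=((j_1,\sigma_1),\ldots,(j_n,\sigma_n))$ with $n\le N$ and all indices of level $k$. Its partial sums are $w_i=\sum_{r\le i}\psi_k(\xi_{j_r}(\sigma_r))$. Let $i_l=\lceil C_0s_k^22^{\mu l}\rceil$ for $l\ge0$. Call $\omega$ {\it good} if
\[
\max_{i\le i_l}w_i>2^ls_k\quad\mbox{for all $l$ with }i_l\le n .
\]
On records of length $N$, let $h$ be the indicator of being good. On shorter records, define $h$ backwards by
\[
h(\omega)=\min_jE[h(\omega,(j,\sigma))].
\]
Then $h(\omega)>0$ only if $\omega$ is good. The number $h(\emptyset)$ is the probability of a good record under some adapted choice of indices. By Lemma \ref{lem:max},
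\[
1-h(\emptyset)\le CC_0^{-1/2}\sum_{l\ge0}2^{(1-\mu/2)l}\le\frac12
\]
for a sufficiently large constant $C_0$.

Let $Q'$ have the same conditional laws as $Q$, except at steps of level $k$. At such a step, with index $j$ and current record $\omega$, multiply the probability of each noise value $\sigma'$ by
\[
\frac{h(\omega,(j,\sigma'))}{E[h(\omega,(j,\sigma))]}\le\frac{h(\omega,(j,\sigma'))}{h(\omega)} .
\]
The upper bounds telescope, so $dQ'/dQ\le1/h(\emptyset)\le2$. Under $Q'$ the function $h$ stays positive, and the final record is good.

Let $l\ge0$ be the least integer for which $2^ls_k$ is at least the maximum of the partial sums of the final record. Then $n_k-n_{k-1}<i_l$, and $2^l\le2\Psi_k^*/s_k$ by (\ref{eq:Psi}). Also, $n_{k-1}\le\Psi_k^*$. These inequalities give the estimate. $\ \Box$

\medskip\noindent
{\bf Proof of Theorem \ref{thm:lower}.} There are two parts.

\medskip\noindent
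{\bf Part I}: There is a $d$-regular law $Q$ such that
\begin{equation}\label{eq:tight}
Q(n_{d-1}>2x^4s_d)\le C/x,\qquad x\ge1 .
\end{equation}
For $d=1$, take $Q=P$ and use Markov's inequality. For $d\ge2$, we first find a $(d-1)$-regular law $Q$ with
\begin{equation}\label{eq:mean}
E_Q[n_{d-2}]\le Cs_{d-1}.
\end{equation}
For $d=2$, the law $P$ will do. For $d\ge3$, define $\mu>2$ by $\mu^{d-2}=p$. Starting from $Q_0=P$, obtain $Q_k$ from $Q_{k-1}$ by Lemma \ref{lem:tilt}, for $k=1,\ldots,d-2$. For $r\ge1$, Doob's $L^{\mu r}$ inequality and (\ref{eq:Psi}) give
\[
E_{Q_k}\Big[\Big(\frac{n_k}{s_{k+1}}\Big)^r\Big]\le CE_{Q_{k-1}}\Big[\Big(\frac{\Psi_k^*}{s_k}\Big)^{\mu r}\Big]\le CE_{Q_{k-1}}\Big[\Big(1+\frac{n_{k-1}}{s_k}\Big)^{\mu r}\Big].
\]
Apply this with $r=\mu^{d-2-k}$. Since $E[(n_0/s_1)^p]\le1$, we obtain (\ref{eq:mean}) for $Q=Q_{d-2}$.

By (\ref{eq:mean}) and Doob's maximal inequality, $Q(\Psi_{d-1}^*>xs_{d-1})\le C/x$. Now apply Lemma \ref{lem:max} to the successive steps of level $d-1$, continued by independent steps after the last of them. In view of (\ref{eq:Psi}), it gives
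\[
Q\big(n_{d-1}-n_{d-2}\ge x^4s_d,\ \ \Psi_{d-1}^*\le xs_{d-1}\big)\le C/x .
\]
Since $n_{d-2}\le\Psi^*_{d-1}$, these two estimates imply (\ref{eq:tight}).

\medskip\noindent
{\bf Part II}: Suppose that $s_d/\sqrt T\to0$ along a sequence of horizons $T\to\infty$ and plans. We work under the corresponding laws $Q$. By (\ref{eq:tight}), $n_{d-1}/\sqrt T\to0$ in probability.

Let $M$ and $\Gamma$ be the sums, over the steps of level $d$, of $\psi_d(\xi_j(\sigma)-\bar\xi_j)$ and of $\psi_d(\bar\xi_j)$, respectively. Then $\Gamma\ge0$. Since $\psi_d(X_N)=0$,
\begin{equation}\label{eq:top}
|M+\Gamma|\le\Lambda n_{d-1}.
\end{equation}
The variable $M$ is the final value of a martingale whose increments are bounded and vanish after time $T$. Thus $E_Q[M]=0$, and every moment of $M/\sqrt T$ is bounded.

By (\ref{eq:top}), $M^+/\sqrt T\to0$ in probability, and hence in mean. Therefore $E_Q|M|=2E_Q[M^+]=o(\sqrt T)$. The moment bounds now give $E_Q[M^2]=o(T)$, and (\ref{eq:top}) gives $\Gamma/\sqrt T\to0$ in probability. By Lemma \ref{lem:psi}(ii), each step of level $d$ adds at least $c$ either to $\Gamma$ or to the sum of the conditional variances of the martingale. The mean of the latter sum is $E_Q[M^2]$. Hence $n_d/T\to0$ in probability.

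Finally, Lemma \ref{lem:psi}(iii) gives
\[
0=\psi_{d+1}(X_N)\ge c(n_{d+1}-n_d)+M'-\Lambda n_d,
\]
where $M'$ is the martingale sum over the steps of level $d+1$, so that $E_Q[(M')^2]\le CT$. It follows that $n_{d+1}/T\to0$ in probability. This is impossible, because $n_{d+1}\ge T$. $\ \Box$

\section{Proofs of Proposition \ref{prop:threshold} and Theorem \ref{thm:wedge}}\label{sec:examples}

In this section, $Z_t=\sum_{l<t}g(a(l),\sigma(l))$, and superscripts denote coordinates. An event is called {\it negligible} if its probability decays faster than every power of $T$. Since $|Z_T|\le CT$, such events can be ignored in upper estimates.

\medskip\noindent
{\bf Proof of Proposition \ref{prop:threshold}.} Let $q=p/2^{d-2}<1$ and $\rho=\lceil T^{1/3}\rceil$. Use type $d$ for $\lfloor T/2\rfloor$ steps, and then cancel $Z^d$ by $|Z^d|$ steps of type $d-1$. At this point $E|Z^{d-1}|\le T^{1/4}$, and the event $|Z^{d-1}|\ge\rho$ is negligible.

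Next, alternate the two controls of type $d-1$ until $|Z^{d-1}|$ equals $0$ or $\rho$. The second outcome has probability at most $T^{1/4}/\rho$. If it occurs, cancel $Z^{d-1},\ldots,Z^2$ in turn by the types $d-2,\ldots,1$. Stay idle for the rest of the time. Outside a negligible event, all this fits into $T$ steps.

At the end, all coordinates except $Z^1$ are bounded by $1$. For every $r>0$, a sum of $n$ fair signs has $r$th absolute moment at most $Cn^{r/2}$. Applying this $d-2$ times, we obtain
\[
E|Z_T|^p\le C+CT^{1/4}\rho^{q-1}\le C+CT^{q/4-(1-q)/12}.
\]
Since $q/4=p2^{-d}$, the proposition follows. $\ \Box$

\medskip
We turn to Example 2 and write $Z=(Z^0,Z^1,w,Z^3)$ with $w\in\mathbb C$. Let $\mathcal K$ be the convex cone generated by $q_+$ and $q_-$. Its complement is the wedge $\{w\ne0:|\arg w|<\alpha\}$. Put
\[
\delta(w)=\dist(w,\mathcal K),\qquad\ph(w)={\rm Re}\,(w^\kappa)\ \mbox{ outside }\mathcal K,\qquad\ph=0\ \mbox{ on }\mathcal K .
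\]
Outside $\mathcal K$, both $\delta(w)/|w|$ and $\cos(\kappa\arg w)$ are comparable with $\alpha-|\arg w|$. Hence, for $w\ne0$,
\begin{equation}\label{eq:phi}
\ph(w)\asymp\delta(w)|w|^{\kappa-1},\qquad c\,(({\rm Re}\,w)^+)^\kappa\le\ph(w)\le C\delta(w)^\kappa .
\end{equation}
Fix $\alpha'\in(\pi/2,\alpha)$. Considering separately $|\arg w|\ge\alpha'$ and $|\arg w|<\alpha'$, we also find constants such that
\begin{equation}\label{eq:phi2}
|w|\le C|w|^{1-\kappa}\ph(w)-C'\,{\rm Re}\,w\qquad\forall\,w\in\mathbb C .
\end{equation}

\begin{Lemma}\label{lem:harm}
Let $\ph_\pm=\ph\pm1/\ph$. There is $u_0\ge2$ such that, whenever $\ph(w)\ge u_0$,
\[
|\ph(w+\sigma)-\ph(w)|\le1,\qquad E[\ph_+(w+\sigma)]\ge\ph_+(w),\qquad E[\ph_-(w+\sigma)]\le\ph_-(w).
\]
\end{Lemma}
{\bf Proof.} For large $u_0$, we have $|w|\ge u_0$ and, by (\ref{eq:phi}), $\delta(w)\ge2$. On the unit disc centred at $w$, the function $\ph$ is harmonic, its gradient has norm at most $1$, and its derivatives of order $j$ are $O(|w|^{\kappa-j})$. This gives the first inequality. By Taylor's formula and the symmetry of $\sigma$,
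\begin{equation}\label{eq:taylor}
E[\ph(w+\sigma)]-\ph(w)=O(|w|^{\kappa-4}).
\end{equation}
Put $\chi=|w|^{2\kappa-2}\ph(w)^{-3}$. The Laplacian of $1/\ph$ at $w$ equals $2\kappa^2\chi$. Since $\ph(w)\le|w|^\kappa$, the third derivatives of $1/\ph$ on the disc are $O(|w|^{3\kappa-3}\ph(w)^{-4})=O(\chi/u_0)$. Therefore, for large $u_0$,
\[
E[1/\ph(w+\sigma)]-1/\ph(w)\ge\kappa^2\chi/4\ge\kappa^2|w|^{-\kappa-2}/4 .
\]
As $\kappa<1$, this exceeds the absolute value of (\ref{eq:taylor}) when $u_0$ is large. $\ \Box$

\medskip\noindent
{\bf Proof of Theorem \ref{thm:wedge}.} There are four parts.

\medskip\noindent
{\bf Part I: the upper estimate.} Let $\rho=\sqrt T$. The plan has five stages.
\begin{enumerate}
\item Use type 3 for $\lfloor T/2\rfloor$ steps.
\item Cancel $Z^3$ by $|Z^3|$ steps of type 2. The resulting value $w_0$ of $w$ satisfies $E|w_0|^2\le\sqrt T$.
\item Alternate the two controls of type 2 until $\ph(w)<u_0$, or $|w|\ge\rho$, or $\lfloor T/8\rfloor$ steps have been made. Denote the duration of this stage by $\tau$ and the final value of $w$ by $w_\tau$.
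\item Use the free controls to subtract, up to a bounded rounding error, the point of $\mathcal K$ nearest to $w_\tau$. Then achieve $|w|\le1$ by at most $2\delta(w_\tau)+C$ steps of type 1.
\item Stay idle.
\end{enumerate}
Outside a negligible event, stage 2 takes at most $T^{3/4}$ steps and $|w_0|<\rho$. Stage 4 then takes $O(\rho)$ steps, so the plan fits into $T$ steps. All coordinates except $Z^1$ end up bounded, and
\begin{equation}\label{eq:wedge-cost}
E|Z_T|\le C+CE[\delta(w_\tau)^{1/2}].
\end{equation}

Say that stage 3 {\it fails} if $\ph(w_\tau)\ge u_0$. Condition on $w_0$, with $|w_0|<\rho$ and $\ph(w_0)\ge u_0$. During stage 3, $w$ is a simple random walk and, by Lemma \ref{lem:harm}, $\ph_-(w)$ is a supermartingale. Hence $E[\ph(w_\tau)]\le|w_0|^\kappa+1$. By (\ref{eq:phi2}),
\[
E|w_\tau|\le C\rho^{1-\kappa}(1+|w_0|^\kappa).
\]
Also, $E[\tau]\le E|w_\tau|^2\le(\rho+1)E|w_\tau|$. By Markov's inequality, each of the events $|w_\tau|\ge\rho$ and $\tau=\lfloor T/8\rfloor$ has conditional probability at most $C\rho^{-\kappa}(1+|w_0|^\kappa)$. Averaging over $w_0$, we see that failure has probability at most $CT^{-\kappa/4}$.

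On failure, $\delta(w_\tau)\le\rho+1$. Otherwise, $\delta(w_\tau)\le C\rho^{1-\kappa}$ by (\ref{eq:phi}). Thus (\ref{eq:wedge-cost}) gives $E|Z_T|\le CT^{(1-\kappa)/4}$.

\medskip\noindent
{\bf Part II: two estimates valid for every plan.} Let $R=1+E|Z_T|$. We may assume that $R\le T^{1/4}$ and that $T$ is large. Let $N_k$ be the number of steps of type $k$, and let $w'_t$ be the sum of $\sigma(l)$ over the steps $l<t$ of type 2.

The coordinate $Z^1$ is a martingale, and $E|Z^1_T|\le R$. For $x\ge1$, stop it when $|Z^1|$ first reaches $\sqrt x$. This happens by time $T$ with probability at most $R/\sqrt x$. The expected number of steps of type 1 made before stopping equals the second moment of the stopped martingale, which is at most $(\sqrt x+1)R$. Hence $P(N_1>x)\le3R/\sqrt x$.

The free controls subtract an element of $\mathcal K$ from $w$, so $\delta(w'_T)\le|Z_T|+N_1$. Therefore
\begin{equation}\label{eq:tail}
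P(\delta(w'_T)\ge x)\le CR/\sqrt x,\qquad x>0 .
\end{equation}

Next, $Z^0_T=2N_3-T$ implies $E[N_3]\ge T/3$. The sum $\eta$ of $\sigma(l)^2$ over the steps of type 3 satisfies $E[\eta^2]=E[N_3]$ and $E[\eta^4]\le CT^2$. By the Paley--Zygmund inequality, $P(|\eta|\ge\sqrt T/2)\ge c$. Since $N_2\ge|\eta|-|Z_T|$, there is $c_0>0$ such that
\[
P(N_2\ge n)\ge2c_0,\qquad n=\lfloor\sqrt T/4\rfloor .
\]
The successive noises at the steps of type 2, continued independently after the last one, generate a simple random walk. By Donsker's theorem, for small $c_1>0$ its real part exceeds $c_1\sqrt n$ within $n$ steps with probability at least $1-c_0$. Consequently,
\begin{equation}\label{eq:excursion}
P\big(\max_{t\le T}{\rm Re}\,w'_t\ge cT^{1/4}\big)\ge c_0 .
\end{equation}

\medskip\noindent
{\bf Part III: the lower estimate.} Let $V=\ph_+-u_0-1/u_0$ where $\ph\ge u_0$, and let $V=0$ elsewhere. Then $\ph-u_0-1\le V\le\ph$. The function $x+1/x$ increases on $[1,\infty)$, so Lemma \ref{lem:harm} shows that $V(w'_t)$ is a non-negative submartingale with increments bounded by $1$.

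Let $\tau$ be the first time at which $V(w'_t)\ge C_1T^{\kappa/2}$. By (\ref{eq:phi}), we can choose $C_1$ so that $\delta(w'_\tau)\ge3\sqrt T$. Doob's maximal inequality, (\ref{eq:phi}) and (\ref{eq:excursion}) give
\begin{equation}\label{eq:V}
E[V(w'_{\min(\tau,T)})]\ge cT^{\kappa/4}.
\end{equation}
On $\{\tau\le T\}$, the conditional probability that $|w'_T-w'_\tau|\ge2\sqrt T$ is at most $1/4$. By (\ref{eq:tail}),
\[
P(\tau\le T)\le\tfrac43P\big(\delta(w'_T)\ge\sqrt T\big)\le CRT^{-1/4}.
\]
On $\{\tau>T\}$, we have $V(w'_T)\le C\min(\delta(w'_T),\sqrt T)^\kappa$. Using (\ref{eq:tail}) again, together with $\kappa>1/2$, we obtain
\[
E[V(w'_{\min(\tau,T)})]\le CRT^{\kappa/2-1/4}+CR\int_0^{\sqrt T}x^{\kappa-3/2}\,dx\le CRT^{\kappa/2-1/4}.
\]
Comparison with (\ref{eq:V}) yields $R\ge cT^{(1-\kappa)/4}$. Together with Part I, this proves the first statement.

\medskip\noindent
{\bf Part IV: no free controls.} The upper estimate is Theorem \ref{thm:upper} with $d=3$. For the lower one, (\ref{eq:excursion}) still holds, and (\ref{eq:tail}) holds with $|w'_T|$ in place of $\delta(w'_T)$. The latter gives $E|w'_T|^{1/4}\le CR^{1/2}$. By Taylor's formula,
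\[
E|w+\sigma|^{1/4}-|w|^{1/4}=\tfrac1{64}|w|^{-7/4}+O(|w|^{-11/4}).
\]
So $(|w'_t|^{1/4}-u_1)^+$ is a submartingale for a large constant $u_1$. Doob's inequality and (\ref{eq:excursion}) give $E|w'_T|^{1/4}\ge cT^{1/16}$. Hence $R\ge cT^{1/8}$. $\ \Box$

\section{Proof of Theorem \ref{thm:generic}}\label{sec:generic}

{\bf Part I: the upper estimates.} For $I\subset A\cup B$, let $\mathcal A_I$ be the set of all vectors
\[
F{\bf 1}-H\sum_ax_a\bar g(a)-s,
\]
where $F\in\R$, the signed vector $(x,s)\in\R^A\times\R^m$ is supported in $I$, $x$ is balanced, and $\sum_ax_a=1$. Each $\mathcal A_I$ is empty or is an affine subspace of $\R^m$. Assume that $b$ lies in none of the proper subspaces among them. We show that $d'=\infty$. Below, $\xi_j$, $I_1$ and $L_1$ refer to $(g',D')$.

Consider a circulation $(\g,s,s_{m+1})$ with $\sum_a\g_a=1$. Its last equation forces $s_{m+1}=0$ and $\varrho=0$ on the support of $\g$. By (\ref{eq:dual}), $\lambda\cdot\sum\g_a\bar\ell(a)=0$. The other equations then give $\sum\g_a\bar\ell(a)+s=0$, and so $\lambda\cdot s=0$. Taking a circulation with support $I_1$, we conclude that $b\in\mathcal A_{I_1}$, that $\varrho(a)=0$ for $a\in I_1$, and that $P_\lambda e_i=e_i$ for $i\in I_1$.

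By our assumption on $b$, $\mathcal A_{I_1}=\R^m$. So, modulo $\R{\bf 1}$, every $v\in\R^m$ equals $\sum x_a\bar\ell(a)+s$ for some $(x,s)$ supported in $I_1$, with $x$ balanced and $\sum x_a=0$. Applying $P_\lambda$, we get
\begin{equation}\label{eq:contain}
\{0\}\times P_\lambda\R^m\times\{0\}\subset L_1 .
\end{equation}

Now let $\vartheta\in\R^Y$ satisfy $E[\vartheta(f(a,\sigma))]=\vartheta(y)$ for all $a=(y,u)\in I_1$. For a stationary measure $\g$ with support $I_1\cap A$,
\[
\sum_a\g_aE\big[(\vartheta(f(a,\sigma))-\vartheta(y))^2\big]=\sum_a\g_a\big(E[\vartheta(f(a,\sigma))^2]-\vartheta(y)^2\big)=0 .
\]
Thus $\vartheta(f(a,\sigma))=\vartheta(y)$ for all $a\in I_1$ and all $\sigma$. By duality, the $\R^Y$-component of each such $\xi_a(\sigma)$ is that of some linear combination of the $\bar\xi_{a'}$, $a'\in I_1\cap A$. The difference of the two vectors lies in the left-hand side of (\ref{eq:contain}). Hence $\xi_a(\sigma)\in L_1$, so $J_2=I_1$ and $d'=\infty$. The first estimate now follows from Theorem \ref{thm:upper}(ii) and Lemma \ref{lem:reduction}.

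The support of a stationary measure splits into closed communicating classes. If there are two or more, some stationary feedback has two recurrent classes. So in a unichain system $I_\infty$ is connected, and Theorem \ref{thm:upper}(iii) gives the second estimate.

\medskip\noindent
{\bf Part II: the example.} Let $Y=\{-1,1\}$, $U=\{0,1\}$, let $\sigma$ be a fair sign, and put
\[
f(y,u,\sigma)=(-1)^uy,\qquad g(y,u,\sigma)=(y+\sigma,\ u),
\]
\[
G(z)=\max\{z^1+z^2+b_1,\ -z^1+z^2+b_2\}.
\]
Assume that $v=(b_2-b_1)/2$ lies in $(-1,1)$. Then $F^0=(b_1+b_2)/2$. With $Z_t$ as in Section \ref{sec:examples}, every plan satisfies
\[
R:=T\big(E[G(z_T)]-F^0\big)=E|Z^1_T-vT|+E[\mbox{number of switches of }y].
\]
We may assume that $R\le\log T$. For $r=2^{4^j}\le T$, $j\ge1$, consider the time windows $[T-r,\,T-r^{1/4})$, which are disjoint.

If there is no switch in a window, then $Z^1_T-vT$ is the sum of three terms: a quantity known at time $T-r$, the sum of the signs $\sigma(t)$ over the window, and a term bounded by $2r^{1/4}$. The sum of the signs falls into a given interval of length $6r^{1/4}$ with probability at most $Cr^{-1/4}$. Therefore
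\[
P(\mbox{no switch in the window})\le Cr^{-1/4}+P\big(|Z^1_T-vT|\ge r^{1/4}\big)\le(C+R)r^{-1/4}.
\]
For large $T$, this is at most $1/2$ whenever $r\ge(\log T)^8$. There are at least $c\log\log T$ such windows. Hence $R\ge c\log\log T$. $\ \Box$

\end{document}
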